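# Analysis of Leg-Based Controls for Network Revenue Management: When Monotone Bid Price Tables Can Have Bounded Regret

Claude

*Autonomous unpublished manuscript*

We study network revenue management with Poisson demand and unit consumption under *monotone local controls*. These accept a request with a probability that depends only on time and on the remaining capacities along its route, and that is nondecreasing in those capacities. They include the policies generated by separable concave value function approximations. We show that a network admits bounded regret within this class, for all fares, rates, and capacities, if and only if any two routes are nested or disjoint. In that case additive bid price tables suffice, after a small perturbation of tied fares. Otherwise, some instance forces *every* such control to lose $\Omega(k^{1/4})$, where $k$ is the scale of the problem. The exponent is sharp on star networks. On a hub with nine inbound and nine outbound legs, some instance forces a loss of $\Omega(\sqrt k)$, the order guaranteed by a static control. The hard instances have degenerate deterministic linear programs. Both lower bounds allow unrestricted control before a final fixed fraction of the horizon.

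*Subject classifications:* revenue management; bid prices; decomposition; approximations/heuristics; asymptotic optimality.

## 1. Introduction

We study the quantity-based network revenue management (RM) problem. A firm holds fixed capacities on a set of legs and accepts or rejects requests for fixed-fare products over a finite horizon. The optimal control depends on the whole vector of remaining capacities, and the usual remedy is to decentralize. Each leg receives a table that converts time and its own remaining capacity into a bid price or a set of open classes. A request is then decided by the tables on its route. Displacement-adjusted virtual nesting (DAVN), prorated expected marginal seat revenue (PEMSR), and dynamic programming decomposition are ways of filling in such tables (Talluri and van Ryzin 2004, chapter 3). So are the affine, Lagrangian, and piecewise-linear approximations of Adelman (2007), Topaloglu (2009), and Kunnumkal and Talluri (2016).

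When demand and capacity are scaled by $k$, static controls based on the deterministic linear program (DLP) lose $O(\sqrt k)$ (Cooper 2002, Reiman and Wang 2008). Jasin and Kumar (2012) reduced the loss to $O(1)$ for nondegenerate problems by re-solving the DLP and admitting requests probabilistically. Jasin and Kumar (2013) then showed, on a single leg, that DLP-based booking limits and bid prices lose $\Omega(\sqrt k)$ under every re-solving schedule. They asked whether better parameters, such as those of DAVN or PEMSR, would change the conclusion. They also asked for good decentralized heuristics that avoid repeated solution of a large program.

Later work has concentrated on computation and degeneracy. Under nondegeneracy, one initial solve suffices for bounded regret (Gupta 2024, He et al. 2025). Without it, bounded regret is attained by re-solving (Bumpensanti and Wang 2020, Vera and Banerjee 2021, Li et al. 2024) or by a first-order method (Li and Zhang 2026). The latter policies all revise a network-wide allocation until close to the end of the horizon. On the negative side, Talluri and van Ryzin (1998) gave a small example in which bid prices are not exactly optimal. To our knowledge, no earlier result shows that the *best* leg-based tables must have a loss that grows with $k$.

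This paper asks whether some choice of monotone tables, however it is computed, has bounded regret. The answer depends on the shape of the network. It is yes for every instance exactly when no two routes cross. One crossing pair admits an instance with unavoidable loss $\Omega(k^{1/4})$, and this exponent is exact on star networks. On a moderately large hub the unavoidable loss rises to $\Omega(\sqrt k)$. There, in the worst case, no monotone leg-based method improves on the order of a static control.

Sections 2 and 3 define the model and the controls. Sections 4 and 5 treat networks without and with crossing routes, §6 treats hub-and-spoke networks, and §7 discusses limitations. All proofs are in the companion that follows the references.

## 2. Model, Setting, and Assumptions

### 2.1. Model

A *network* is a family of nonempty sets of legs $i=1,\dots,m$, called routes, that includes every single leg. Two routes *cross* if they intersect and neither contains the other. A network without crossing routes is *laminar*.

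An *instance* on a network consists of capacities $C_i>0$ and products $j=1,\dots,n$. Product $j$ has fare $f_j>0$ and uses one unit of each leg on its route $S_j$. Its requests form an independent Poisson process with rate $\lambda_j>0$. A route may carry any number of products. Let $A$ be the leg-product incidence matrix, with columns $A_j$.

### 2.2. The Asymptotic Setting

In the $k$th problem, the horizon is $[0,k]$ and leg $i$ starts with $\lfloor kC_i\rfloor$ units. Up to a change of clock, this is the scaling of Jasin and Kumar (2013). Let $c_i(t)$ be the remaining capacity at time $t$. Let $\Lambda_j(t)$, $Z_j(t)$, and $D_j(t)$ count the requests, sales, and rejections of product $j$ in $[0,t]$.

### 2.3. The Deterministic Problem

Define

$$\mathbf{LP}[c,d]:\qquad \text{maximize } f'y\quad\text{s.t.}\quad Ay\le c,\quad 0\le y\le d.$$

The DLP is $\mathbf{LP}[C,\lambda]$. We do not assume that it is nondegenerate.

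A *circuit* is a nonzero vector of minimal support in the kernel of $[A\ \ I]$. The fares are *generic* if no circuit has zero revenue, with slack variables earning nothing. On a single leg, this says that the fares are distinct.

### 2.4. Expected Regret

Let $R_\pi^k$ be the revenue of control $\pi$, and let $R_H^k$ be the value of the hindsight program $\mathbf{LP}[c(0),\Lambda(k)]$. The expected regret is $\mathbf E[R_H^k-R_\pi^k]$. The optimal control has bounded expected regret on every instance (Bumpensanti and Wang 2020). Our lower bounds therefore also hold relative to the optimal control.

## 3. Control Definitions

### 3.1. Bid Price Tables

A *bid price table control* (BPTC) assigns to each leg a function $p_i(t,c)\ge0$ that is nonincreasing in $c$. It accepts a request for product $j$ at time $t$, subject to capacity, if

$$f_j\ \ge\ \sum_{i\in S_j}p_i(t,c_i(t-)).$$

If the fares are not generic, we allow a fixed, arbitrarily small perturbation of $f$ in this comparison. Revenue is always counted at the true fares.

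### 3.2. Monotone Local Controls

**Definition 1.** A *monotone local control* (MLC) accepts a request for product $j$ at time $t$ with probability $q_j(t,(c_i(t-))_{i\in S_j})$. Each $q_j$ is measurable, is nondecreasing in every capacity, and vanishes when one of them is zero.

The functions $q_j$ may depend arbitrarily on $t$, $k$, and the instance. Every BPTC is an MLC, including any BPTC obtained from the marginal values of concave leg value functions. DAVN and PEMSR are MLCs when they are run through protection levels on remaining capacity, even if each leg updates its levels over time.

In practice, tables are refreshed by network reoptimization. The next definition allows for this.

**Definition 2.** Let $\beta\in(0,1]$. A *$\beta$-MLC* follows any nonanticipating control until time $(1-\beta)k$. It then follows an MLC that may depend on the entire history up to that time.

## 4. Analysis of Laminar Networks

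On a single leg, the optimal control is itself a bid price table. The first issue is how far the good performance of tables extends.

**Theorem 1.** *For every instance on a laminar network, there is a constant $M$ such that, for every $k\ge1$, some BPTC satisfies*

$$\mathbf E[R_H^k-R^k_{BPTC}]\le M.$$

The tables are fixed at time 0, and degeneracy is allowed. The control departs from the DLP plan for a product only when the required correction is proportional to the remaining time. This use of margins is borrowed from Arlotto and Gurvich (2019), Bumpensanti and Wang (2020), and Vera and Banerjee (2021).

The new point is that the correction can be detected locally. Once the products on longer routes are close to their plan, the correction for a product is approximately a monotone function of the capacities on its own route. We therefore give longer routes tighter margins.

## 5. Analysis of Networks with Crossing Routes

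The next issue is whether laminarity is needed. It is, even within the much larger class of $\beta$-MLCs.

**Theorem 2.** *Every network with two crossing routes has an instance with the following property. For each $\beta\in(0,1]$ there is an $M>0$ such that, for all sufficiently large $k$, every $\beta$-MLC $\pi$ satisfies*

$$\mathbf E[R_H^k-R_\pi^k]\ge Mk^{1/4}.$$

**Corollary 1.** *A network admits MLCs with bounded regret on each of its instances if and only if it is laminar. The same holds for BPTCs.*

Three nights in a hotel with two-night stays already give a crossing. Table 1 shows the hard instance for this case.

**Table 1.** A three-leg instance with unit rates and $C=(1,1,2)$.

| Product | Route | Fare |
|---|---|---|
| 1 | {1} | 4 |
| $a$ | {1, 2} | 2 |
| $b$ | {2, 3} | 3 |
| 3 | {3} | 2 |

The DLP rejects $a$ and accepts everything else. Suppose that leg 1 turns out to have spare units and leg 3 is short. Selling $a$, refusing $b$, and giving the freed unit to product 3 then gains $2-3+2=1$. But $a$ cannot see leg 3 and $b$ cannot see leg 1, so they must coordinate through leg 2. Intuitively, moving $\sqrt k$ units takes time of order $\sqrt k$, during which the demand on leg 2 fluctuates by $k^{1/4}$.

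## 6. Analysis of Hub-and-Spoke Networks

We now ask whether $k^{1/4}$ is the true cost of decentralization. Call a network a *star* if all its multi-leg routes have the form $\{0,i\}$ for a common leg 0.

**Theorem 3.** *For every instance on a star network, there is a constant $M$ such that, for every $k\ge2$, some BPTC satisfies*

$$\mathbf E[R_H^k-R^k_{BPTC}]\le M(k\log k)^{1/4}.$$

Thus the exponent in Theorem 2 cannot be raised in general. Larger hubs are worse. In a *hub-and-spoke network*, the multi-leg routes are the pairs of one inbound and one outbound leg.

**Theorem 4.** *A hub-and-spoke network with at least nine inbound and nine outbound legs has an instance with the following property. For each $\beta\in(0,1]$ there is an $M>0$ such that, for all sufficiently large $k$, every $\beta$-MLC $\pi$ satisfies*

$$\mathbf E[R_H^k-R_\pi^k]\ge M\sqrt k.$$

Static probabilistic admission is an MLC with regret $O(\sqrt k)$, so this order is exact. The obstruction is that some connecting product must be the first to be sold in quantity. For each candidate, we construct a demand scenario in which its own legs look more attractive than those of its competitors, yet selling it is a mistake.

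**Table 2.** Regret of the best MLC on the hardest instances.

| Legs (inbound, outbound) | Order of regret |
|---|---|
| One and one | $1$ |
| One and at least two | $k^{1/4}$, up to a factor $(\log k)^{1/4}$ |
| At least nine each | $\sqrt k$ |

**Remark 1.** The instances in Theorems 2 and 4 have degenerate DLPs, but exact degeneracy is not needed. By Lemma 3 below, both bounds persist if the rates in the $k$th problem are changed by $O(k^{-1/2})$, that is, if mean demands move by a bounded number of standard deviations.

## 7. Concluding Remarks

Monotone leg-based controls have an inherent limit. When routes cross, no method of computing the tables gives bounded regret on all instances. On a large hub, none improves the worst-case order of a static control.

The results have several limitations. The lower bounds do not cover nonmonotone tables, or controls with additional memory in the final phase, such as sales counts by class. Nor do they cover network reoptimization arbitrarily close to the end. The tables in Theorems 1 and 3 vary rapidly with time and establish what is attainable, without regard to constants. It remains open to find the exponent for hubs of intermediate size and to decide whether exponents other than $0$, $1/4$, and $1/2$ occur.

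# Companion: Proofs

Throughout, $|\cdot|$ is the maximum norm, $M$ denotes constants independent of $k$, and $\mathcal R=R_H^k-R_\pi^k$. For leg prices $p\ge0$, write $r_j=f_j-\sum_{i\in S_j}p_i$. Subtracting revenue from the dual bound $p'c(0)+\sum_jr_j^+\Lambda_j(k)$ gives

$$\mathcal R\le\sum_ip_ic_i(k)+\sum_jr_j^+D_j(k)+\sum_jr_j^-Z_j(k).\tag{1}$$

Equality holds when $p$ is optimal for the dual of the hindsight program.

## EC.1. Preliminaries for the Upper Bounds

We use two standard facts. Every vector in the kernel of $[A\ \ I]$ is a sum of circuits whose signs conform to its own (Rockafellar 1969). For a fixed matrix and objective, the optimal set of a linear program is Lipschitz in the right-hand side wherever it is nonempty (Mangasarian and Shiau 1987).

**Generic fares.** Let $\tilde f$ be a generic perturbation of $f$ that preserves the sign of every nonzero circuit revenue. A hindsight optimum $\tilde y$ for $\tilde f$ is also optimal for $f$, because no feasible circuit improves it. The vector $\tilde y-Z(k)$, extended by slacks, is a conforming sum of circuits with positive $\tilde f$-revenue. There are finitely many circuits up to scaling, so $f'(\tilde y-Z(k))\le M\tilde f'(\tilde y-Z(k))$. We may therefore assume that $f$ is generic.

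Then $\mathbf{LP}[c,d]$ has a unique solution $y(c,d)$, since two solutions would differ by circuits of zero revenue. Put $Y=y(C,\lambda)$ and $\sigma=C-AY$. Call leg $i$ *tight* if $\sigma_i=0$, and call product $j$ *fractional* if $0<Y_j<\lambda_j$.

**Deviations from the plan.** With $s=k-t$, define $x(t)$ by

$$c(t)=sAY+k\sigma+x(t).\tag{2}$$

The best correction for a deviation $x$ is

$$U(x)=\arg\max\{f'u:\ (Au)_i\le x_i\text{ for tight }i,\ \ u_j\ge0\text{ if }Y_j=0,\ \ u_j\le0\text{ if }Y_j=\lambda_j\}.$$

The dual feasible set $\mathcal P$ of this program is the set of optimal leg prices of the DLP. It is nonempty, and it is bounded because $C>0$. Hence $U(x)$ exists for every $x$. It is unique and positively homogeneous. Let $L$ be a Lipschitz constant for both $U$ and $y$. We need two further properties.

* **(P1)** If each $j$ has $v_j=0$ or $v_jU_j(x)>0$, then $U(x-hAv)=U(x)-hv$ for small $h>0$. Indeed, the same prices satisfy complementary slackness.
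* **(P2)** There is an $\eta_0>0$ such that $y(C+b,\lambda)=Y+U(b)$ whenever $|U(b)|\le\eta_0$ and $b$ vanishes on the nontight legs. Indeed, $Y+U(b)$ is then feasible, and it solves a relaxation.

**Nudges.** Call $j$ *adjustable* if it is fractional or $U_j$ is not identically zero. An *up-nudge* for an adjustable $j$ with $Y_j<\lambda_j$ is a condition of the form "$c_i\ge e_i(t)$ for all $i\in S_j$." A *down-nudge* for an adjustable $j$ with $Y_j>0$ is a condition "$c_i\le e_i(t)$ for all $i\in S_j$." Thresholds may be infinite. A nudge is *on* when its condition holds.

**Lemma 1.** *Given $N$ nudges, there is a control that, capacity permitting, sells product $j$ at rate $Y_j+v_j(t)$, where*

$$v_j=\frac{(\lambda_j-Y_j)\,\#\{\text{up-nudges for }j\text{ that are on}\}-Y_j\,\#\{\text{down-nudges for }j\text{ that are on}\}}{N}$$

*and $v=0$ if $N=0$. Some BPTC has expected regret at most $M$ larger than that of this control.*

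*Proof.* A *pattern* declares each product open or closed. It must open those with $Y_j=\lambda_j$ and close those with $Y_j=0$.

Fix an adjustable $j$. By (P2), there is an arbitrarily small $b$ such that $j$ and all fractional products lie strictly between their bounds in $y(C+b,\lambda)$. They belong to an optimal basis of that program. Nonbasic products are at the same bounds as in $Y$, and all nonbasic variables have nonzero reduced costs by genericity.

The basic columns, including slack columns, are independent. A small perturbation of the optimal prices can thus give the basic reduced costs any signs. So, for any pattern, there are prices $\bar p>0$ with $r_j=0$, with $r_l>0$ for every other open product, and with $r_l<0$ for every other closed product. The same argument at $b=0$ gives constant prices that implement the entire pattern.

At each request, draw a pattern in which $l$ is open with probability $Y_l/\lambda_l$. Independently draw a nudge uniformly, and let $j$ be its product. Use the following prices, with $\delta>0$ small.

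* For an up-nudge with $j$ closed, use $\bar p_i+\delta\mathbf 1\{c_i<e_i(t)\}$ on $S_j$ and $\bar p_i$ elsewhere.
* For a down-nudge with $j$ open, use $\bar p_i+\delta(1/|S_j|-\mathbf 1\{c_i>e_i(t)\})$ on $S_j$ and $\bar p_i$ elsewhere.
* Otherwise, implement the pattern with constant prices.

These tables are nonnegative and nonincreasing. In the first two cases they reverse the decision for $j$ exactly when the nudge is on, and they change no other decision. This gives the stated rates.

Now make the draws in advance, one for each time slot of length $k^{-2}$. Some slot contains two requests with probability $O(1/k)$, and $R_H^k\le Mk$. The expected regret therefore changes by $O(1)$. Some realization of the draws does at least as well as the average, and it is a BPTC. ∎

Under the randomized control of Lemma 1, let $W(t)=\int_0^tv$. Let $X(t)$ be $x(0)$ minus $A$ times the compensated sales process. Then $X$ is a martingale with bounded jumps and bounded jump rate, and $|X(0)|\le1$. As long as capacity does not restrict sales,

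$$x(t)=X(t)-AW(t).\tag{3}$$

## EC.2. Proof of Theorem 1

Let $\lambda^j$ equal $\lambda$ on the products whose routes lie within $S_j$, and zero elsewhere.

**Lemma 2.** *On a laminar network, $y_j(c,\lambda^j)$ is a nondecreasing function of $(c_i)_{i\in S_j}$.*

*Proof.* Treat unused capacity on each leg as a single-leg product with zero fare. Suppose $\bar c\ge c$ but the corresponding solutions have $\bar y_j<y_j$. Then each leg of $S_j$ is used by some variable that is larger in $\bar y$. Among these variables, choose one for each maximal route. By laminarity, the chosen routes partition $S_j$.

Raising the chosen variables by a small amount and lowering variable $j$ by that amount is feasible from $y$. The reverse change is feasible from $\bar y$. Both solutions are optimal, so the change has zero revenue. This contradicts uniqueness. ∎

**Step 1: A local estimate of $U_j$.** Write $l\succ j$ if $S_l\supsetneq S_j$, and define

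$$\hat U_j(b)=y_j\Big(\big(C+b-\sum_{l\succ j}Y_lA_l\big)^+,\ \lambda^j\Big)-Y_j.$$

By Lemma 2, this is a nondecreasing function of $(b_i)_{i\in S_j}$.

Suppose (P2) applies at $b$. Every route meeting $S_j$ lies within it or strictly contains it. So the components of $Y+U(b)$ within $S_j$ solve the program with demands $\lambda^j$ and capacities $C+b-\sum_{l\succ j}(Y_l+U_l(b))A_l$. Hence

$$|\hat U_j(b)-U_j(b)|\le L\sum_{l\succ j}|U_l(b)|.\tag{4}$$

**Step 2: The control.** Choose $\kappa>0$ with $3n\kappa<1$ and $3Ln\kappa\le1/4$. Choose $\eta>0$ with $1/\eta$ an integer and $L\eta\le\kappa^m/4$. For a small $\theta>0$, set $\theta_j=\theta\kappa^{|S_j|}$.

On tight legs, let $b_i(t)$ be $x_i(t)/s$ truncated to $[-\theta,\theta]$. On other legs, let $b_i(t)=0$. Let $g(t)$ be $b(t)$ rounded down to a multiple of $\eta\theta$. For each adjustable $j$ and each grid point $g^\circ\in[-\theta,\theta]^{S_j}$, introduce

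* the up-nudge "$g_i(t)\ge g_i^\circ$ for all $i\in S_j$" if $\hat U_j(g^\circ)>\theta_j$;
* the down-nudge "$g_i(t)\le g_i^\circ$ for all $i\in S_j$" if $\hat U_j(g^\circ)<-\theta_j$.

By monotonicity, some up-nudge for $j$ is on exactly when $\hat U_j(g(t))>\theta_j$, and symmetrically for down-nudges. There are at most $n(1+2/\eta)^m$ nudges. Thus $|v_j|\ge\gamma$ whenever a nudge for $j$ is on, for some $\gamma>0$ independent of $\theta$. Fix $\theta$ so that $2\theta\le\gamma$, and so that $3\theta$ is less than $\eta_0$ and every positive $Y_j$.

Call time $t$ *good* if

$$|U_j(x(t))|<3\theta_js\ \text{ for all }j,\qquad k\sigma_i+x_i(t)-(AU(x(t)))_i>0\ \text{ for nontight }i.$$

At a good time $|AU(x)|<\theta s$. The truncation then affects only slack constraints, so $U(b)=U(x)/s$. By (4),

$$|\hat U_j(g)-U_j(x)/s|\le3Ln\kappa\theta_j+L\eta\theta\le\theta_j/2.$$

Consequently, at good times,

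$$v_j>0\ \Rightarrow\ U_j(x)>\theta_js/2,\qquad U_j(x)>3\theta_js/2\ \Rightarrow\ v_j\ge\gamma,\tag{5}$$

and the same holds with signs reversed.

By (2), a good time also has $c(t)\ge A(sY+U(x))$. The vector $sY+U(x)$ is nonnegative, and it is positive for every product that the control may accept. Capacities are integers, so they do not restrict sales at good times.

**Step 3: Times are good until near the end.** Fix $\epsilon>0$ with $L\epsilon\le\min_j\theta_j/4$ and with $(1+nL)\epsilon$ less than every positive $\sigma_i$. Let $\zeta$ be the supremum of 1 and of all $s\le k$ for which $(X(t),\Lambda(t)-\lambda t)$ oscillates by more than $\epsilon s$ on $[k-s,k]$.

By Burkholder's inequality, the oscillation over an interval of length at most $2^{r+1}$, $r\ge0$, has fourth moment $O(4^r)$. A union bound over dyadic lengths gives $\mathbf P(\zeta>2^r)=O(4^{-r})$. Hence $\mathbf E\zeta\le M$.

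We may assume that $k$ is large. If $\zeta\ge k$, then $\mathcal R\le Mk\le M\zeta$, so suppose $\zeta<k$. Let $\tau\le k-\zeta$ be such that all earlier times are good. Freeze the noise at $\tau$ by setting

$$\phi(t)=U\big(X(\tau)-AW(t)\big),\qquad 0\le t\le\tau.$$

By (3), $|\phi_j(t)-U_j(x(t))|\le\theta_js/4$ for $t<\tau$. By (5), whenever $v_j\ne0$, the value $\phi_j$ has the sign of $v_j$ and magnitude at least $\theta_js/4$. Since $\phi$ is Lipschitz, (P1) gives $d\phi/dt=-v$ almost everywhere.

Also by (5), $|\phi_j|$ decreases at rate at least $\gamma\ge2\theta_j$ whenever $|\phi_j|\ge2\theta_js$. Initially, $|\phi_j(0)|\le L(1+\epsilon k)\le2\theta_jk$. It follows that

$$|U_j(x(\tau))|=|\phi_j(\tau)|\le2\theta_j(k-\tau).$$

Integrating $d\phi/dt=-v$ gives $U(x(\tau))=U(X(\tau))-W(\tau)$. Therefore

$$|x(\tau)-AU(x(\tau))|=|X(\tau)-AU(X(\tau))|\le(1+nL)(1+\epsilon k).$$

So $\tau$ is good, and by right-continuity so are the times just after it. Thus every time up to $k-\zeta$ is good.

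**Step 4: The regret.** Take $\tau=k-\zeta$, and let $p\in\mathcal P$ be optimal for the deviation $x(\tau)$. The magnitude of $\phi_j$ changes only while it is at least $\theta_j/4$. So any product nudged before $\tau$ has $U_j(x(\tau))\ne0$, and hence $r_j=0$. Fractional products also have $r_j=0$. Every other product has been always accepted, with $r_j\ge0$, or always rejected, with $r_j\le0$.

Decisions up to $\tau$ thus contribute nothing to the last two sums in (1). At most $M\zeta$ requests arrive later. If $p_i>0$, complementary slackness and (2) give $c_i(k)\le c_i(\tau)\le M\zeta$. Hence $\mathcal R\le M\zeta$, and Lemma 1 completes the proof. ∎

## EC.3. Proof of Theorem 2

We first set up a framework shared with Theorem 4. All rates in the hard instances equal 1. Call a sequence of demand laws *nearby* if its Poisson rates are deterministic and equal $1+O(k^{-1/2})$ uniformly in time. The following is the usual contiguity argument.

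**Lemma 3.** *If a sequence of controls has $\mathbf E\mathcal R=o(h_k)$ under one nearby law, then $\mathcal R/h_k\to0$ in probability under every nearby law.*

*Proof.* The likelihood ratio of rates $\tilde\mu$ with respect to rates $\mu$ has second moment $\exp\sum_j\int_0^k(\tilde\mu_j-\mu_j)^2/\mu_j\,dt=O(1)$. Apply the Markov and Cauchy–Schwarz inequalities. ∎

Put $t_0=(1-\beta)k$, $t_1=(1-\beta/2)k$, and $\Delta=K\sqrt k$. Each proof defines *surplus* processes $X_i$ from demand alone. *Scenario $\xi$* is the nearby law in which the rates entering these processes are shifted by constants on $(t_0,t_1]$, so that $\mathbf EX_i(t)=\xi_i\Delta$ for $t\ge t_1$.

A path is *on target* if $|X_i(t)-\xi_i\Delta|\le\Delta/4$ for all $i$ and all $t\in[t_1,k]$, and every product has at least $k/2$ requests. By Kolmogorov's inequality, we can fix $K\ge4$ so that this has probability at least $0.99$ for large $k$.

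The functions $q_j$ are chosen at $t_0$, so their law is the same in every scenario. We give each later request an independent uniform mark and accept it if the mark is at most $q_j$. Noninteger capacity arguments of $q_j$ are rounded down. Assertions about paths hold outside events of probability $o(1)$.

**The instance.** Let routes $S$ and $T$ cross, and put $J=S\setminus T$. Label legs so that $1\in J$, $2\in S\cap T$, and $3\in T\setminus S$. The products are:

* a single-leg product $i$ with fare 4 for each $i\in J$;
* a single-leg product 3 with fare 2;
* product $a$ on $S$ with fare 2, and product $b$ on $T$ with fare 3.

Legs in $S$ have capacity $k$, and all others have capacity $2k$. All legs in $S\cap T$ always have the same remaining capacity. The constraints of legs in $T\setminus S$ other than 3 are redundant.

Define $X_i=t-\Lambda_i$ for $i\in J$, $X_2=t-\Lambda_b$, and $X_3=2t-\Lambda_b-\Lambda_3$. With $x_i(t)=c_i(t)-(k-t)C_i$,

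$$x_i=X_i+D_i-Z_a\ \ (i\in J),\qquad x_2=X_2+D_b-Z_a,\qquad x_3=X_3+D_b+D_3.\tag{6}$$

A scenario is written as a triple, whose first entry applies to every leg in $J$.

Suppose the theorem fails. Then some $\beta$-MLCs have $\mathbf E\mathcal R=o(k^{1/4})$ along a subsequence. Let $t_2=k-\sqrt k$. Define reference capacities $\hat c_i(t)=k-t+6\Delta$ on $J$ and $\hat c_i(t)=k-t$ on $S\cap T$, and put

$$G=\int_{t_1}^{t_2}q_a(t,\hat c(t))\,dt.$$

Let $N$ count the requests for $a$ in $(t_1,t_2]$ whose marks are at most $q_a(t,\hat c(t))$. Given the history at $t_0$, $N$ is Poisson with mean $G$.

We will use one more observation. Let $\tau\ge t_1$ be a stopping time. Given the history at $\tau\le t_2$, the increment $X_2(\tau)-X_2(k)$ is a centered Poisson variable with variance at least $\sqrt k$. By the central limit theorem, for large $k$,

$$\text{each of }\ \pm\big(X_2(k)-X_2(\tau)\big)\ge k^{1/4}\ \text{ has conditional probability at least }1/8.\tag{7}$$

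Along a further subsequence, one of the following two cases holds.

**Case 1: $\mathbf P(G\ge2\Delta)\ge1/2$.** Use scenario $(8,1,1)$. On target, the hindsight optimum sells $X_2(k)$ units of $a$ and accepts all other requests. This is certified by $p_2=2$, with all other prices zero. By equality in (1), $\mathcal R\ge D_b(k)$, so $D_b(k)=o(\Delta)$ by Lemma 3.

Let $\tau$ be the first time $t\ge t_1$ with $x_2(t)\le0$. Suppose the path is on target, $G\ge2\Delta$, and $\tau>t_2$. For $i\in J$, (6) gives

$$x_i\ge x_2+X_i-X_2-D_b\ge6\Delta\quad\text{on }[t_1,t_2].$$

By monotonicity, every request counted by $N$ is accepted. Then $Z_a(t_2)\ge N\ge7\Delta/4$, so $x_2(t_2)<0$, a contradiction. Therefore $\tau\le t_2$ with probability at least $0.49-o(1)$.

At $\tau$, (6) gives $Z_a(\tau)\ge X_2(\tau)$. Since $x_2(k)\ge0$, on target we have

$$\mathcal R\ge D_b(k)\ge Z_a(k)-X_2(k)\ge X_2(\tau)-X_2(k).$$

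By (7), $\mathcal R\ge k^{1/4}$ with probability at least $0.49/8-0.01-o(1)$. This contradicts Lemma 3.

**Case 2: $\mathbf P(G<2\Delta)\ge1/2$.** Use scenario $(5,-1,-5)$. On target, the hindsight optimum accepts all single-leg requests, rejects $-X_3(k)$ requests for $b$, and sells $X_2(k)-X_3(k)$ units of $a$. The certifying prices are $p_2=2$ and $p_3=1$. Thus

$$\mathcal R=2c_2(k)+c_3(k)+D_3(k)+4\sum_{i\in J}D_i(k).$$

Subtracting the last two equations in (6) now yields

$$Z_a(k)\ge X_2(k)-X_3(k)-\mathcal R\ge7\Delta/2-o(\Delta).\tag{8}$$

Run a second copy of the system, marked by bars. It has the same requests and randomization, plus an independent Poisson stream for product 1, spread uniformly over $(t_1,k]$ with total mean $6\Delta$. Its law is nearby.

When the original path is on target, the copy has more than $k$ requests for each of products $1$, $b$, and $3$. Its hindsight optimum sells $k$ units of each and none of $a$. The certifying prices are $(p_1,p_2,p_3)=(4,1,2)$. Hence

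$$\bar{\mathcal R}\ge\bar c_2(k)+\bar Z_a(k)=X_2(k)+\bar D_b(k).\tag{9}$$

The systems agree until $t_1$, so $Z_a(t_1)\le\bar{\mathcal R}=o(\Delta)$.

Let $\tau$ be the first time $t\ge t_1$ with $x_2(t)\ge0$. Suppose the path is on target, $G<2\Delta$, and $\tau>t_2$. For $i\in J$ we have $x_i\le X_i+\mathcal R\le6\Delta$. Every sale of $a$ in $(t_1,t_2]$ is therefore counted by $N$, and $N\le9\Delta/4$. At most $2\sqrt k\le\Delta/2$ requests for $a$ arrive after $t_2$. So $Z_a(k)\le11\Delta/4+o(\Delta)$, contradicting (8). Again $\tau\le t_2$ with probability at least $0.49-o(1)$.

We claim that, at all times,

$$\bar Z_b-Z_b\le Z_a\qquad\text{and}\qquad Z_3-\bar Z_3\le Z_a.\tag{10}$$

Argue by induction over requests. The first difference grows only when the copy alone accepts $b$. By monotonicity, some leg of $T$ then has more capacity in the copy.

* If that leg is in $S\cap T$, then $\bar Z_b-Z_b<Z_a-\bar Z_a\le Z_a$.
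* If it is leg 3, then $\bar Z_b-Z_b<Z_3-\bar Z_3\le Z_a$.
* Otherwise, $\bar Z_b-Z_b<0$.

The second difference grows only when the original alone accepts product 3. This requires $c_3>\bar c_3$, that is, $Z_3-\bar Z_3<\bar Z_b-Z_b\le Z_a$. In every case the inequality is strict before the unit increase, which proves (10).

By (10) and (6),

$$\bar D_b(\tau)\ge D_b(\tau)-Z_a(\tau)=x_2(\tau)-X_2(\tau)\ge-X_2(\tau).$$

With (9), this gives $\bar{\mathcal R}\ge X_2(k)-X_2(\tau)$ on target. By (7), $\bar{\mathcal R}\ge k^{1/4}$ with probability bounded away from zero. This contradicts Lemma 3. ∎

## EC.4. Proof of Theorem 3

We return to the notation of EC.1. We compute $U(x)$ by a fixed list of local steps, and then carry out those steps with nudges. Call leg 0 the *trunk* and the other legs *spokes*.

**Step 1: A market for the trunk.** Treat unused capacity as a zero-fare single-leg product. It can always be raised, and it can be lowered on a nontight leg. On each route $S$, let $\ell_S$ be the highest fare of a product that can be raised from $Y$, or $-\infty$ if there is none. Let $h_S$ be the lowest fare of one that can be lowered, or $+\infty$. To *sell* or *withhold* on $S$ means to raise or lower the corresponding product. This decreases or increases $x_i$ by the same amount for each $i\in S$.

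We have $\mathcal P=\{p:\ell_S\le\sum_{i\in S}p_i\le h_S\text{ for all }S\}$. Given $p_0$, the price $p_i$ of a spoke ranges over

$$\big[\max(\ell_i,\ell_{0i}-p_0),\ \min(h_i,h_{0i}-p_0)\big].\tag{11}$$

The trunk price ranges between the finite numbers

$$p_-=\max\{\ell_0,\ \max_i(\ell_{0i}-h_i)\},\qquad p_+=\min\{h_0,\ \min_i(h_{0i}-\ell_i)\}.$$

Give spoke $i$ the *bid* $\ell_{0i}-\ell_i$ and the *ask* $h_{0i}-h_i$. Since $\mathcal P$ is bounded, $h_{0i}$ and $h_i$ are not both infinite. A spoke is a *buyer* if initially $x_i>0$ and a *seller* if initially $x_i<0$. It is *finished* once $x_i=0$. Starting from $x$, perform the following stages.

1. For each bid above $p_+$, sell on $\{0,i\}$ while $x_i>0$. For each ask below $p_-$, withhold on $\{0,i\}$ while $x_i<0$.
2. For the bids in $[p_-,p_+]$ in decreasing order, sell on $\{0,i\}$ while $x_i>0$ and $x_0>0$. For the asks in that interval in increasing order, withhold on $\{0,i\}$ while $x_i<0$ and $x_0<0$.
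3. Go through those bids $i$ again in order. For each, go in order through those asks $l\ne i$ that do not exceed the bid. Sell $a^*$ on $\{0,i\}$ and withhold $b^*$ on $\{0,l\}$, where
$$a^*=\min\{x_i^+,(x_0+x_l^-)^+\},\qquad b^*=\min\{x_l^-,(x_i^+-x_0)^+\}.\tag{12}$$
4. While $x_0>0$, sell on a route attaining $p_-$. While $x_0<0$, withhold on a route attaining $p_+$.
5. For each spoke, sell on $\{i\}$ while $x_i>0$ and withhold on $\{i\}$ while $x_i<0$.

If $x_0\ne0$ after stage 2, stage 3 does nothing. Otherwise it makes matches of size $a^*=b^*=\min(x_i^+,x_l^-)$.

We claim that after stage 3 some $p_0\in[p_-,p_+]$ satisfies the following conditions.

* It is at least the bid of each unfinished buyer and the ask of each seller who traded.
* It is at most the bid of each buyer who traded and the ask of each unfinished seller.
* It equals $p_-$ if $x_0>0$ and $p_+$ if $x_0<0$.

Bids and asks outside $[p_-,p_+]$ impose no restriction. For the rest, compare each lower bound with each upper bound. Two buyers, or two sellers, are consistent because each side is served in order. An unfinished buyer bids less than an unfinished seller asks, or stage 3 would have matched them. If both sides traded, then stage 3 made a match, and its last match involved the lowest bid and highest ask that traded. Finally, if $x_0>0$, all these buyers are finished and none of these sellers traded, so $p_-$ works. The case $x_0<0$ is symmetric. This proves the claim.

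Choose $p_i$ at the lower end of (11) for buyers and at the upper end otherwise. Then $p\in\mathcal P$. Every sale in stages 1–3 is on a route priced at $\ell_S$, and every withholding is on a route priced at $h_S$. The same holds for the single-leg move that finishes a buyer or seller, and for a move on $\{0\}$.

If stage 4 sells on $\{0,i\}$, then (11) reduces to the point $p_i=h_i=\ell_{0i}-p_0$. This supports both that sale and a later withholding on $\{i\}$. Withholding in stage 4 is symmetric. The final deviation is zero, so complementary slackness shows that the total change in the real products is $U(x)$.

Delete the steps that change only unused capacity, since they affect no later step. Also delete the steps that move nothing for any initial $x$. A nonfractional product moves in only one direction, so every remaining step acts on adjustable products. We are left with a fixed list of $Q$ steps. The amounts moved in each are Lipschitz functions of the state at its start.

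**Step 2: The control.** Let $k$ be large, $w=K\sqrt{k\log k}$, and $t_0=k-(Q+1)w$. Starting at $t_0$, devote $w$ time units to each step. Each "while" condition is a nudge that is enabled only during its own step. A step of type (12) uses two nudges together:

* sell on $\{0,i\}$ when $x_i>0$ and $x_0\ge0$;
* withhold on $\{0,l\}$ when $x_l<0$ and $x_0\le0$.

First ignore capacity limits, so that (3) always holds. Let $\nu$ be the oscillation of $X$ on $[t_0,k]$. Consider a step of type (12) that starts from state $x$. Let $a$ and $b$ be the integrated rates of its two nudges. The conditions for the nudges to be on imply

$$a\le x_i^++\nu,\qquad b\le x_l^-+\nu,\qquad a\le(x_0+b+\nu)^+,\qquad b\le(a-x_0+\nu)^+.$$

Hence $a\le a^*+2\nu$ and $b\le b^*+2\nu$.

Suppose both nudges are off at some instant. If the current deviation on spoke $i$ is nonpositive, then $a\ge x_i^+-\nu$. Otherwise the trunk deviation is negative, so that of spoke $l$ is nonnegative. Then $b\ge x_l^--\nu$ and $a\ge x_0+x_l^--2\nu$. Either way $a\ge a^*-2\nu$, and symmetrically $b\ge b^*-2\nu$. Likewise, a step with one nudge moves at most its ideal amount plus $\nu$. It moves at least that amount minus $\nu$ if the nudge is ever off during the step.

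By Bernstein's martingale inequality, $\sup_t|X(t)|\le M\sqrt{k\log k}$ with probability $1-O(1/k)$. The complement contributes $O(1)$ to the expected regret. On this event, the upper bounds above show that $|x(t)|$ and all amounts moved are at most $M\sqrt{k\log k}$, with $M$ independent of $K$.

A nudge that is on has a rate bounded below. For large $K$, every step therefore has an instant at which its nudges are off. By (2), all capacities also stay positive until $k-w$. Composing the $Q$ Lipschitz steps gives

$$W(k)=U(x(t_0))+O(\nu).$$

**Step 3: The regret.** Let $\bar\nu$ be the largest oscillation on $[t_0,k]$ of $X$ and of the compensated request and sales processes. Doob's inequality gives $\mathbf E\bar\nu=O(\sqrt w)$. Use (1) with prices $p\in\mathcal P$ that are optimal for $x(t_0)$.

Decisions before $t_0$ contribute nothing to the last two sums. A product with $r_j\ne0$ is nonfractional and has $U_j(x(t_0))=0$, so its later contribution is $O(\bar\nu)$. Moreover,

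$$c(k)=k\sigma+x(t_0)-AU(x(t_0))+O(\bar\nu).$$

Thus $c_i(k)=O(\bar\nu)$ when $p_i>0$, and $c_i(k)^-=O(\bar\nu)$ on every leg.

Now restore the capacity limits. Nothing changes before $k-w$, and afterward the control's intended decisions do not depend on the state. Each blocked sale corresponds to a unit of overuse in the unconstrained system, so at most $\sum_ic_i(k)^-$ sales are lost. The expected regret is $O(\sqrt w)=O((k\log k)^{1/4})$. Lemma 1 completes the proof. ∎

## EC.5. Proof of Theorem 4

We use the framework of EC.3.

**The instance.** Index nine inbound legs $I_r$ and nine outbound legs $O_r$ modulo 9. Each has capacity $k$ and a single-leg product with fare 4. Any other legs carry no products. For each $r$, add five connecting products:

* a *heavy* product on $\{I_r,O_r\}$ with fare 3;
* two *light* products with *tail* $I_r$ and *heads* $O_{r+1}$ and $O_{r+2}$, each with fare 2;
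* two light products with tail $O_r$ and heads $I_{r+3}$ and $I_{r+6}$, each with fare 2.

A light product uses its tail and its head. Thus $I_r$ and $O_{r+d}$ share a product exactly when $d\in\{0,1,2,3,6\}$, and there are 45 connecting products.

Let $X_i(t)=t-\Lambda_i(t)$, where $\Lambda_i$ is the single-leg demand on leg $i$. Then

$$x_i(t):=c_i(t)-(k-t)=X_i(t)+D_i(t)-(\text{connecting sales on leg }i\text{ up to }t).\tag{13}$$

Give each connecting product $l$ reference levels $\alpha_{l,i}$ on its two legs. For a heavy product both equal 10. For a light product they equal 12 at the tail and 7 at the head.

**Step 1: A scenario against each connecting product $j$.** The following table lists the *live* legs of the scenario. All other legs have $\xi_i=-1$ and $p_i=4$.

| Type of $j$ | Live legs | $\xi_i$ | $p_i$ |
|---|---|---|---|
| Heavy | The two legs of $j$ | 11 | 2 |
| | Heads of the four light products with these tails | 6 | 0 |
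| Light | Tail of $j$ | 13 | 0 |
| | Head of $j$ | 8 | 3 |
| | Other leg of the heavy product through that head | 9 | 0 |

A *rival* is a connecting product other than $j$ whose legs are both live. If $j$ is light, its only rival is the heavy product through its head.

If $j$ is heavy, say with $r=0$, the four heads are $O_1,O_2,I_3,I_6$. Their outbound-minus-inbound index differences are $4,5,7,8$, so no product joins two of them. The rivals are exactly the four light products. In both cases, each leg carries at most two rivals, and

$$\xi_i=\alpha_{j,i}+1\ \text{ on }S_j,\qquad \xi_i\le\alpha_{l,i}-1\ \text{ on }S_l\text{ for each rival }l.\tag{14}$$

On target, the listed prices are optimal in hindsight. To see this, fill the nonlive legs with their single-leg requests and accept all single-leg requests on the live legs. Then fill each positively priced live leg with its rivals, in equal shares if there are two. This is feasible because $11.25/2<5.75$ and $8.25<8.75$, and it satisfies complementary slackness.

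Single-leg products on live legs have $r_i\ge1$. Connecting products that are not rivals, including $j$, have $r_l\le-1$. Equality in (1) gives

$$\mathcal R\ge\sum_{\text{live }i}D_i(k)+\sum_{\text{connecting nonrival }l}Z_l(k)+\sum_{\text{live }i:\ p_i>0}c_i(k).\tag{15}$$

**Step 2: Few connecting products are sold early.** Suppose that some $\beta$-MLCs have $\mathbf E\mathcal R=o(\sqrt k)$ along a subsequence. Fix a scenario and $\epsilon>0$. Modify the scenario after $t_1$ by adding single-leg demand with mean $K'\sqrt k$ on every leg. This is a nearby law.

For large $K'$, all legs have at least $k$ single-leg requests with probability at least $1-\epsilon$. The prices $p_i=4$ are then optimal, and $\mathcal R$ is at least the number of connecting sales. The modification does not affect $[0,t_1]$, and $\epsilon$ is arbitrary. By Lemma 3, the number of connecting sales up to $t_1$ is $o(\Delta)$ in probability in the original scenario.

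**Step 3: The first product to be sold in quantity.** For each connecting product, define

$$G_l(t)=\int_{t_1}^tq_l\big(u,(k-u+\alpha_{l,i}\Delta)_{i\in S_l}\big)\,du.$$

Let $\tau$ be the first time at which $\max_lG_l=\Delta/10$, with $\tau=k$ if there is none. Let $j^*$ be the first index maximizing $G_l(\tau)$. Both $\tau$ and $j^*$ are determined at $t_0$. Along a subsequence, some fixed $j$ has $\mathbf P(j^*=j)\ge1/45$.

Use the scenario against this $j$. With probability at least $1/45-0.01>0$, the path is on target and $j^*=j$. We work on this event.

Let $N_l$ count the requests for $l$ in $(t_1,\tau]$ whose marks are at most the integrand of $G_l$. Given the history at $t_0$, it is Poisson with mean $G_l(\tau)\le\Delta/10$. Hence $N_l\le\Delta/5$ for all $l$.

By (13), (15), and Lemma 3, each live leg has $x_i\le(\xi_i+1)\Delta$ after $t_1$. By (14) and monotonicity, each rival $l$ is sold at most $N_l$ times in $(t_1,\tau]$. Earlier connecting sales are $o(\Delta)$ by Step 2, and nonrival connecting sales are $o(\Delta)$ by (15). Therefore each live leg satisfies

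$$x_i(t)\ge\Big(\xi_i-\frac14-\frac25\Big)\Delta-o(\Delta)\ge(\xi_i-1)\Delta,\qquad t_1\le t\le\tau.\tag{16}$$

If $G_j(\tau)=\Delta/10$, then (14) and (16) show that every request counted by $N_j$ is accepted. So $\mathcal R\ge Z_j(k)\ge N_j\ge\Delta/20$.

Otherwise $\tau=k$. By (16), a positively priced live leg ends with at least $7\Delta$ unsold units, and (15) gives $\mathcal R\ge7\Delta$.

Thus $\mathcal R\ge\Delta/20$ with probability bounded away from zero, which contradicts Lemma 3. ∎
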